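# Batch Selection for SVM Active Learning: A Tight Factor 2 for Nonnegative Kernels and a Factor 1.7 for the RBF Kernel in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM batch mode active learning selects $k$ of $n$ examples by minimizing a cost that rewards uncertainty and penalizes redundancy. Hoi, Jin, Zhu and Lyu proved a $1-1/e$ guarantee for a shifted version of this cost. We give guarantees for the cost itself. Standard relaxation and rounding achieves factor 2 for nonnegative kernels, and we show that improving on 2 is NP-hard. For the shifted objective with constant self-similarity, this identifies the optimal ratio as $1-(1+o(1))n^{-3/2}$. Our main result is that the RBF kernel escapes this barrier: a randomized polynomial-time algorithm achieves factor **1.7** for every dimension, kernel width and batch size. We also show that exchanging a bounded number of examples at a time achieves $1+\varepsilon$ for the RBF kernel in fixed dimension, and for more slowly decaying radial kernels in every dimension.

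**Key Words and Phrases:** batch mode active learning, RBF kernel, approximation algorithms, semidefinite programming

## 1. INTRODUCTION

In each round of relevance feedback, a retrieval system asks its user to label several examples. A useful batch lies near the current decision boundary and contains few near-duplicates. Hoi et al. [2009] expressed both requirements in one quadratic cost $F$. They converted $F$ into a monotone submodular function $g$, essentially by subtracting it from a large constant. Their main result (Theorem 6 there) is that greedy selection attains a fraction $1-1/e$ of the maximum of $g$ when the kernel is nonnegative.

Two difficulties remain. The first is the *shift problem*: the constant is so large that, for an RBF kernel with scores of moderate size, every batch meets the guarantee. The second is the *rounding problem*: the usual methods for minimizing $F$ directly lose a factor 2.

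We address both. We first determine the best ratios for $F$ and $g$ over nonnegative kernels with constant diagonal. We then go below 2 for the RBF kernel, with no assumption on the data. The improvement comes from treating near and distant examples differently. Nearby examples can be made mutually exclusive during rounding. Distant examples have Gaussian feature functions that rarely take comparable values at the same place, which limits how much a relaxation can gain from them.

Section 2 discusses earlier work. Section 3 gives the algorithms and theorems, Section 4 compares the guarantees, and Section 5 lists limitations. All proofs are in the appendices.

## 2. RELATED WORK

One line of work treats selection as maximization. The guarantee of Hoi et al. [2009] rests on Nemhauser et al. [1978], whose bound was sharpened for functions of small curvature by Sviridenko et al. [2017]. Cevallos et al. [2016] gave an approximation scheme for maximizing sums of negative-type distances, which include squared kernel distances. A relative error $\varepsilon$ in that problem can be an error of order $\varepsilon k^2$ in $F$, whose optimum may be near $k$.

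A second line treats minimization. Convex quadratic relaxations of the kind we start from were used by Skutella [2001]. The closest result is that of Makarychev and Sviridenko [2014]. They obtain factor $2+\varepsilon$ for sums of squares of nonnegative linear forms over matroid bases, using pipage rounding [Ageev and Sviridenko 2004]. Our Theorem 1 is a baseline that follows from these ideas and from determinantal sampling [Loonis and Mary 2019]. Ordozgoiti et al. [2022] minimize pairwise similarity plus a relevance penalty by independent rounding, which can lose a factor approaching 2 on RBF instances (Section 3.3). Paccagnan and Gairing [2021] proved hardness of factor 2 for affine congestion games, where one strategy is chosen per player. Our Theorem 2 obtains this gap under a single cardinality constraint, by an algebraic version of the partition systems of Feige [1998].

For related kernel objectives, Kirk [2026] proved NP-hardness of discrepancy-based selection. Emmerich and Atta [2026] gave a scheme for Riesz energy in fixed dimension, with time exponential in $k$. We know of no earlier polynomial-time ratio below 2 for our problem with the RBF kernel in unrestricted dimension.

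Our main algorithm borrows two ideas. Combining a semidefinite lower bound with strong negative correlation inside groups is due to Bansal et al. [2016], in scheduling. The random partition is correlated sampling [Kleinberg and Tardos 2002; Charikar 2002]. Our contribution is the analysis connecting the two through the level sets of Gaussian features. The exchange analysis follows the balanced-partition method of Cohen-Addad et al. [2016] and Friggstad et al. [2016].

## 3. BATCH SELECTION WITH GUARANTEES ON THE TRUE COST

### 3.1 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^d$ be the unlabeled examples, and let $K\ne0$ be their positive semidefinite kernel matrix. Let $\tilde f_i\ge0$ be the absolute SVM score of $x_i$, and let $\lambda>0$ be the trade-off parameter. A *batch* is a set of $k$ indices, where $1\le k<n$. With $c_i=2\tilde f_i/\lambda$, problem (16) of Hoi et al. is, up to the factor $\lambda/2$,

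$$
F^*=\min_{|S|=k}F(S),\qquad F(S)=\sum_{i\in S}c_i+\sum_{i,j\in S}K_{ij}. \tag{1}
$$

Put $\delta(S)=\sum_{i\in S}K_{ii}$, $\theta=\operatorname{tr}K$ and $c_0=\max_i c_i$. On batches, their shifted objective is

$$
g(S)=\frac\lambda2\Big[k(c_0+\theta\sqrt n)+\delta(S)-F(S)\Big]. \tag{2}
$$

They also count labeled examples in $n$ and $c_0$. That only increases the shift, so our lower bounds on the ratio for $g$ remain valid.

**Remark I.** Suppose $K$ is nonnegative with unit diagonal, $n\ge25$ and $c_0\le n^{3/2}/4$. Then every batch satisfies
$$
\frac{g(S)}{\max g}\ge\frac{n^{3/2}-k}{n^{3/2}+c_0}\ge0.64>1-\frac1e .
$$
Meanwhile, two batches can differ in $F$ by a factor close to $k$.

Theorems 1(a) and 2 hold in the bit model for rational input. Elsewhere we count real arithmetic, evaluations of elementary functions and of the kernel, and uniform or Gaussian samples as basic operations.

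### 3.2 Approach (I): Quadratic Programming for General Kernels

Let $\mathcal P=\{q\in[0,1]^n:\mathbf 1^\top q=k\}$, and define

$$
G(q)=c^\top q+\sum_iK_{ii}q_i+\sum_{i\ne j}K_{ij}q_iq_j .
$$

Then $G(\mathbf 1_S)=F(S)$. If $K$ is nonnegative, $G$ is concave in each direction $e_i-e_j$. We can therefore move mass between two fractional coordinates until one becomes integral, without increasing $G$. Repeating this step is *pipage rounding*. It turns any $q\in\mathcal P$ into a batch with $F(S)\le G(q)$.

**THEOREM 1.** *Let $U=\min_{|T|=k}\,[F(T)+\delta(T)]$.*

*(a) If $K$ is nonnegative, a deterministic polynomial-time algorithm finds a batch with $F(\hat S)\le U\le2F^*$.*

*(b) With no assumption on the signs in $K$, a randomized polynomial-time algorithm finds a batch with $\mathbb E F(\hat S)\le U$.*

*(c) Run with costs $c_i-K_{ii}$, these algorithms achieve, in expectation in case (b),*
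$$
\frac{g(\hat S)}{\max_{|T|=k}g(T)}\ge1-\frac1{k(\sqrt n-1)}.
$$
*If $K$ has constant diagonal, the ratio is at least $1-\dfrac1{n(\sqrt n-1)}$.*

The proof is in Appendix A. Part (b) covers the semi-supervised kernel of Hoi et al. without requiring its entries to be nonnegative. The next theorem shows that the factor 2 and the constant-diagonal ratio are optimal.

**THEOREM 2.** *Fix $\varepsilon\in(0,1)$. For $c=0$ and nonnegative positive semidefinite $K$ with unit diagonal, it is NP-hard to distinguish $F^*=k$ from $F^*>(2-\varepsilon)k$. Hence it is NP-hard to achieve ratio $2-\varepsilon$ for $F$, or ratio $1-(1-\varepsilon)n^{-3/2}$ for $g$.*

The proof is in Appendix B. Any further improvement must therefore use the structure of the kernel.

### 3.3 Approach (II): Semidefinite Programming for the RBF Kernel

Rescale the data so that $K_{ij}=e^{-r_{ij}^2}$, where $r_{ij}=\|x_i-x_j\|$. To see the rounding problem, take $c=0$ and $k$ distant clusters, each consisting of many identical points. The optimum takes one point per cluster and costs about $k$. Rounding the uniform fractional solution independently costs about $2k$ for large $k$, even conditioned on selecting exactly $k$ points.

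To prevent such collisions we partition the data at random. Define

$$
\phi_i(z)=(4/\pi)^{d/4}e^{-2\|z-x_i\|^2},\qquad A_i=\{(z,s):0<s<\phi_i(z)\}.
$$

Equip $\mathbb R^d\times(0,\infty)$ with the measure $d\omega=2s\,ds\,dz$. Draw independent points from $\bigcup_iA_i$, uniformly with respect to $\omega$. Assign each index $i$ to the first draw that lies in $A_i$. The indices assigned to one draw form a *cell*, and that draw is the cell's *seed*. We call the result the *Gaussian partition*.

**LEMMA 1.** *We have $\int\phi_i\phi_j=K_{ij}$, $\omega(A_i)=1$ and*
$$
M_{ij}:=\omega(A_i\cap A_j)=\operatorname{erfc}(r_{ij}).
$$
*For measurable $B\subseteq A_i\cap A_j$, the probability that $i$ and $j$ share a cell with seed in $B$ is $\omega(B)/(2-M_{ij})$. This includes the case $i=j$. The partition can be sampled in expected polynomial time.*

We combine this partition with the relaxation

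$$
\begin{aligned}
\min_{q,X}\quad&c^\top q+1.7\langle K,X\rangle\\
\text{s.t.}\quad&X\succeq qq^\top,\quad X_{ij}\ge0,\quad X_{ii}=q_i,\quad \mathbf 1^\top q=k .
\end{aligned}\tag{3}
$$

The constraints imply $q\in\mathcal P$. The *mass* of a set $B$ of indices is $q(B)=\sum_{i\in B}q_i$. Fig. 1 gives the algorithm.

> **Algorithm 1.** Batch selection with the RBF kernel
>
> **INPUT:** points $x_i$, costs $c_i$, batch size $k$
>
> **OUTPUT:** a batch $\hat S$
>
> **PROCEDURE**
> 1. Find a feasible solution $(q,X)$ of (3) within additive error $1/(1000n)$ of optimal.
> 2. Sample the Gaussian partition.
> 3. In each cell, start with singleton *bins*. Merge two bins of the cell whenever their total mass is at most 1, until no merge is possible.
> 4. Independently in each bin $B$ of positive mass, choose one index $i$ with probability $q_i/q(B)$ and set $y_i=q(B)$. Set all other coordinates of $y$ to zero.
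> 5. Apply pipage rounding to $y\in\mathcal P$ and return the result.

*Fig. 1. The semidefinite programming approach.*

**THEOREM 3 (main result).** *For the RBF kernel, in any dimension and with any width, Algorithm 1 runs in expected polynomial time, returns exactly $k$ examples, and satisfies*
$$
\mathbb E F(\hat S)\le\min_{|T|=k}\Big[\sum_{i\in T}c_i+1.7\sum_{i,j\in T}K_{ij}\Big]\le1.7\,F^*.
$$

The proof uses the function

$$
Q(z,s)=\sum_{i:\,\phi_i(z)>s}q_i .
$$

The saving from Step 4 has a lower bound that is quadratic in $Q$ where $Q\le1$. The term $\langle K,X\rangle$ has a lower bound that is linear in $Q$. Completing a square compares the two. The Gaussian shape enters only through the following inequalities.

**LEMMA 2.** *For $r\ge0$, the numbers $\kappa=e^{-r^2}$ and $M=\operatorname{erfc}(r)$ satisfy*
$$
\frac\kappa M\ge1,\qquad
\frac{\kappa}{2-M}+0.3\,\frac\kappa M\ge\frac56,\qquad
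\frac{\kappa}{2(2-M)}+0.3\,\frac\kappa M\ge0.7 .
$$

Appendix C proves both lemmas, and Appendix D proves Theorem 3.

**Remark II.** If the features were normalized indicators of sets of equal size, we would have $\kappa=M$. The last two inequalities would then fail for small overlaps. This is where the RBF kernel differs from the instances behind Theorem 2.

**Remark III.** Theorem 3 applies to $K_{ij}=e^{-D_{ij}}$ whenever $D$ is a matrix of squared Euclidean distances, since points realizing $D$ can be computed. In particular, it covers $e^{-\|x-x'\|_1}$.

### 3.4 Approach (III): Refinement by Exchanges

Hoi et al. suggested, as future work, refining a batch by replacing selected examples. We analyze the version that replaces up to $p$ examples at once. Consider radial kernels

$$
K_{ij}=\kappa(r_{ij}),\qquad \kappa(r)=\int e^{-sr^2}\,d\rho(s),
$$

where $\rho$ is a probability measure on $(0,\infty)$.

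**THEOREM 4.** *Let $0<\varepsilon\le1$, and suppose that either*

*(i) $\kappa(r)=e^{-r^2}$, or*

*(ii) $\rho((0,\tau])>0$ for every $\tau>0$.*

*There is an integer $p$, depending only on $(\varepsilon,d)$ in case (i) and only on $(\varepsilon,\rho)$ in case (ii), with the following property. If no exchange of at most $p$ examples lowers $F(S)$ by more than $\varepsilon/4$, then $F(S)\le(1+\varepsilon)F^*$.*

The proof is in Appendix E. Case (ii) includes the Laplacian kernel $e^{-r}$ and the Matérn and rational quadratic kernels, whose mixing densities are positive on $(0,\infty)$.

The batch from Theorem 1(a) costs at most $F^*+k$. Starting there, at most $4k/\varepsilon$ exchanges are needed, each found in time $n^{O(p)}$. This gives a deterministic polynomial-time approximation scheme.

## 4. COMPARISON OF GUARANTEES

| Objective and kernel | Earlier guarantee | This paper |
|---|---|---|
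| $g$, nonnegative, constant diagonal | $1-1/e$ [Hoi et al. 2009] | $1-(1+o(1))n^{-3/2}$, optimal |
| $F$, nonnegative | 2 | 2 is optimal |
| $F$, RBF, any dimension | 2 | **1.7** |
| $F$, RBF, fixed dimension | 2 | $1+\varepsilon$ |
| $F$, Laplacian or Matérn, any dimension | 2 | $1+\varepsilon$ |

*Table I. An entry "2" is the bound obtainable by the relaxation and rounding methods of Section 2. Optimality assumes $\mathrm P\ne\mathrm{NP}$.*

## 5. CONCLUSIONS

Factor 2 is the limit for batch selection with general nonnegative kernels, while the RBF kernel admits factor 1.7 in every dimension.

The work has three limitations. We do not claim that 1.7 is optimal, and we leave open whether the RBF problem has an approximation scheme in unrestricted dimension. Theorems 3 and 4 concern undeformed kernels, so after semi-supervised deformation only Theorem 1 applies. Finally, the exchange size in Theorem 4 is far too large for practical use, and we have not tested the algorithms on retrieval data.

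## Appendix A: Proof of Theorem 1

PROOF. Let $q$ minimize the convex quadratic

$$
R(q)=c^\top q+\sum_iK_{ii}q_i+q^\top Kq
$$

over $\mathcal P$. It can be found in polynomial time. Since $R(\mathbf 1_T)=F(T)+\delta(T)$, we have $R(q)\le U$.

(a) Pipage rounding gives $F(\hat S)\le G(q)\le R(q)\le U$. Nonnegativity of $c$ and $K$ gives $\delta(T)\le F(T)$, so $U\le2F^*$.

(b) Every $q\in\mathcal P$ is the diagonal of a rank-$k$ orthogonal projection $P$, which can be constructed in polynomial time [Chan and Li 1983]. The determinantal process with kernel $P$ can be sampled in polynomial time and has exactly $k$ points. It contains $i$ with probability $q_i$, and distinct $i,j$ with probability $q_iq_j-P_{ij}^2$ [Hough et al. 2006]. Therefore

$$
\mathbb EF(\hat S)=R(q)-\sum_{i,j}K_{ij}P_{ij}^2\le R(q),
$$

because $K$ and the entrywise square of $P$ are both positive semidefinite.

(c) The bounds by $U$ did not use the sign of $c$. With costs $c_i-K_{ii}$, the function being minimized is $F-\delta$. If $T$ maximizes $g$, then (2) shows that the loss in $g$ is at most $\frac\lambda2\delta(T)$. Also,

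$$
\sum_{i,j\in T}K_{ij}\le k\,\delta(T)\le k\theta ,
$$

so $g(T)\ge\frac\lambda2k\theta(\sqrt n-1)$. The claims follow because $\delta(T)\le\theta$ in general, and $\delta(T)=k\theta/n$ for constant diagonal. □

## Appendix B: Proof of Theorem 2

PROOF. A Label Cover instance consists of a simple biregular bipartite graph with sides $\mathcal U,\mathcal V$, alphabets $\mathcal A,\mathcal B$, and a map $\pi_{uv}:\mathcal A\to\mathcal B$ for each edge. Labels $a$ at $u$ and $b$ at $v$ satisfy the edge if $\pi_{uv}(a)=b$. For every $\gamma>0$, with alphabets of constant size, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\gamma$ of the edges [Raz 1998; Feige 1998].

Fix a rational $\eta\in(0,\varepsilon/6)$. Put $L=2/\eta^2$, $\gamma=\eta/L^2$ and $k=|\mathcal U|$. The examples are the pairs $(u,a)\in\mathcal U\times\mathcal A$. For a real vector $\xi$ indexed by these pairs, define

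$$
\ell_u=\sum_a\xi_{ua},\qquad y_{uvb}=\sum_{a:\,\pi_{uv}(a)=b}\xi_{ua},\qquad m_{vb}=\mathbb E_{u|v}\,y_{uvb}.
$$

Here $v$ is uniform and $u$ is a uniform neighbor of $v$, so $u$ is also uniform. Define a symmetric matrix $H$ by

$$
\xi^\top H\xi=k\,\mathbb E_v\Big[\sum_b\big(\mathbb E_{u|v}\,y_{uvb}^2-m_{vb}^2\big)+\Big(\sum_bm_{vb}\Big)^2\Big]+\eta\sum_u\ell_u^2. \tag{4}
$$

This is a sum of variances and squares, so $H\succeq0$. The terms involving $m$ combine into $\sum_{b\ne b'}m_{vb}m_{vb'}$, which has nonnegative coefficients and contains no square of a variable. Hence $H$ is nonnegative with diagonal $1+\eta$. Take $K=H/(1+\eta)$.

*Satisfiable case.* Let $\xi$ indicate the labels on $\mathcal U$ in a satisfying labeling. All variances vanish, and (4) equals $(1+\eta)k$. Every batch costs at least $k$, so $F^*=k$.

*Unsatisfiable case.* Let $\xi$ indicate any batch. We claim that $\xi^\top H\xi\ge(2-4\eta)k$. We may assume $\xi^\top H\xi\le2k$, so that $\sum_u\ell_u^2\le2k/\eta$.

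Delete all selected pairs at vertices with $\ell_u>L$. This removes at most $\sum_u\ell_u^2/L\le\eta k$ pairs and does not increase (4). For the remaining vector, integrality and Jensen's inequality give

$$
\mathbb E\sum_by_{uvb}^2\ge\mathbb E\,\ell_u\ge1-\eta,\qquad
\mathbb E_v\Big(\sum_bm_{vb}\Big)^2\ge(1-\eta)^2.
$$

Give each $u$ a uniformly random one of its remaining labels, or an arbitrary label if it has none. Give each $v$ a label maximizing $m_{vb}$. The expected fraction of satisfied edges is at least $\mathbb E_v\max_bm_{vb}/L$, and it is at most $\gamma$. Since $\sum_bm_{vb}\le L$, we obtain

$$
\mathbb E_v\sum_bm_{vb}^2\le L^2\gamma=\eta .
$$

Substituting the three bounds in (4) proves the claim. Thus $F^*\ge(2-6\eta)k>(2-\varepsilon)k$.

On these instances $g(S)=\frac\lambda2[kn^{3/2}+k-F(S)]$, which gives the statement about $g$. □

## Appendix C: Proofs of Lemmas 1 and 2

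PROOF OF LEMMA 1. The function $\phi_i^2$ is the density of $N(x_i,I/8)$, so $\omega(A_i)=1$. Completing the square gives $\int\phi_i\phi_j=e^{-r_{ij}^2}$. Splitting space at the hyperplane bisecting $x_i$ and $x_j$ gives

$$
M_{ij}=\int\min(\phi_i,\phi_j)^2=2\Pr[N(0,1/8)>r_{ij}/2]=\operatorname{erfc}(r_{ij}).
$$

The formula is also correct when $x_i=x_j$.

The first draw in $A_i\cup A_j$ is uniform on that set, which has measure $2-M_{ij}$. The indices share a cell exactly when this draw lies in $A_i\cap A_j$, and it is then their seed.

To generate the draws, repeat the following trial. Choose $i$ uniformly, sample $z\sim N(x_i,I/8)$, and set $s=\phi_i(z)\sqrt u$ with $u$ uniform on $(0,1)$. Accept $(z,s)$ with probability $1/|\{j:(z,s)\in A_j\}|$. A trial produces an accepted point with constant density $1/n$ on $\bigcup_jA_j$. It therefore produces a draw in any given $A_j$ with probability $1/n$. All indices are assigned after $O(n\log n)$ trials in expectation. □

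PROOF OF LEMMA 2. Put $u=\operatorname{erf}(r)\in[0,1)$, so that $M=1-u$ and $2-M=1+u$. We have $d\kappa/du=-\sqrt\pi\,\operatorname{erf}^{-1}(u)$. On $(-1,1)$,

$$
\operatorname{erf}^{-1}(u)=\frac{\sqrt\pi}2\Big(u+\frac\pi{12}u^3+\frac{7\pi^2}{480}u^5+\cdots\Big),
$$

and all coefficients of this odd series are positive [Carlitz 1963]. Integrating gives

$$
\kappa=1-\sum_{m\ge1}\gamma_mu^{2m},\qquad \gamma_m>0,\qquad
\gamma_1=\frac\pi4,\quad\gamma_2=\frac{\pi^2}{96},\quad\gamma_3=\frac{7\pi^3}{5760}.
$$

Letting $u\to1$ shows that $\sum_m\gamma_m=1$. The coefficient of $u^{2m}$ in $\kappa/(1-u^2)$ is therefore $1-\gamma_1-\dots-\gamma_m\ge0$. For $m=1,2,3$ it exceeds $0.214$, $0.111$ and $0.074$, respectively. Hence

$$
\frac{\kappa}{1-u^2}\ge h(u):=1+0.21u^2+0.11u^4+0.07u^6 .
$$

It follows that $\kappa/M\ge(1+u)h(u)\ge1$ and $\kappa/(2-M)\ge(1-u)h(u)$.

The second expression in the lemma is at least $(1.3-0.7u)h(u)$. Since $u(1.3-0.7u)\le0.61$, the derivative of this product on $[0,1]$ is at most

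$$
0.61(0.42+0.86u^2)-0.7(1+0.21u^2)<0 .
$$

Its minimum is thus its value at $u=1$, namely $0.6\cdot1.39=0.834>5/6$.

The third expression is at least $(0.8-0.2u)(1+u^2/5)$. This has derivative $-0.04(1-u)(5-3u)\le0$ on $[0,1]$ and value $0.72$ at $u=1$. □

## Appendix D: Proof of Theorem 3

PROOF. Fix any feasible $(q,X)$. We show that Steps 2–5 of the algorithm give

$$
\mathbb EF(\hat S)\le c^\top q+1.7\langle K,X\rangle-0.001\,q^\top Kq. \tag{5}
$$

*Part 1: the saving from the bins.* Define

$$
Z=\sum_{\text{bins }B}\ \sum_{i,j\in B}q_iq_jK_{ij}=\sum_B\Big\|\sum_{i\in B}q_i\phi_i\Big\|_{L^2}^2 .
$$

Condition on the bins. Then $\mathbb Ey_i=q_i$. For $i\ne j$, the expectation $\mathbb Ey_iy_j$ is zero within a bin and $q_iq_j$ across bins. Since pipage rounding does not increase $G$,

$$
\mathbb EF(\hat S)\le c^\top q+q^\top Kq+k-\mathbb EZ. \tag{6}
$$

A cell with seed $(z,s)$ has mass at most $Q=Q(z,s)$. If $Q\le1$, it ends as one bin. If it ends with several bins, any two have total mass above 1, so there are fewer than $2Q$ of them. The number of bins is therefore at most

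$$
N(Q)=\begin{cases}1,&Q\le1,\\2Q,&Q>1.\end{cases}
$$

By Cauchy–Schwarz, a cell $C$ contributes at least $\sum_{i,j\in C}q_iq_jK_{ij}/N(Q)$ to $Z$. Lemma 1 now gives

$$
\mathbb EZ+0.3\,q^\top Kq\ \ge\ \sum_{i,j}q_iq_j\int_{A_i\cap A_j}\Big[\frac{K_{ij}}{(2-M_{ij})N(Q)}+0.3\,\frac{K_{ij}}{M_{ij}}\Big]d\omega .
$$

Where $Q\le1$, the bracket is at least $5/6$ by Lemma 2. Where $Q>1$, it is a convex combination of the third expression in Lemma 2, with weight $1/Q$, and of $0.3K_{ij}/M_{ij}\ge0.3$. So the bracket is always at least

$$
w(Q)=\begin{cases}5/6,&Q\le1,\\0.3+0.4/Q,&Q>1.\end{cases}
$$

We have $\sum_{i,j}q_iq_j\mathbf 1_{A_i\cap A_j}=Q^2$ and $\int Q\,d\omega=k$. Hence

$$
k-\mathbb EZ\le0.3\,q^\top Kq+\int\big(Q-w(Q)Q^2\big)\,d\omega .
$$

For $Q\le1$ the integrand is $Q-\frac56Q^2$, whose maximum $0.3$ is attained at $Q=3/5$. For $Q>1$ it is $0.6Q-0.3Q^2\le0.3$. With $\bar Q=\min(Q,3/5)$, we conclude that

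$$
k-\mathbb EZ\le0.3\,q^\top Kq+\int\Big(\bar Q-\frac56\bar Q^2\Big)d\omega. \tag{7}
$$

*Part 2: a lower bound from the relaxation.* Fix $z$, and put

$$
a_i=\phi_i(z),\qquad\mu=q^\top a,\qquad V=a^\top Xa .
$$

By Lemma 1, $\int\mu^2dz=q^\top Kq$ and $\int V\,dz=\langle K,X\rangle$.

For $t>0$, let $b_i=\min(a_i,t)$. The constraints $X_{ij}\ge0$ and $X_{ii}=q_i$ give

$$
V\ge b^\top Xb+\sum_iq_i(a_i^2-b_i^2).
$$

The semidefinite constraint gives $b^\top Xb\ge(q^\top b)^2\ge2t\,q^\top b-t^2$. Moreover, $2tb_i+a_i^2-b_i^2=2ta_i+(a_i-t)_+^2$. Therefore

$$
\begin{aligned}
V&\ge2t\mu-t^2+\sum_iq_i(a_i-t)_+^2\\
&=2t\mu-t^2+\int_0^\infty2(s-t)_+\,Q(z,s)\,ds .
\end{aligned}\tag{8}
$$

The inequality remains true with $\bar Q$ in place of $Q$.

*Part 3: comparing the bounds.* Let $\alpha=1.7$ and $v(s)=s-\alpha(s-t)_+$. By (8),

$$
\int_0^\infty2s\Big(\bar Q-\frac56\bar Q^2\Big)ds-\alpha V
\le-\alpha(2t\mu-t^2)+\int_0^\infty\Big(2v\bar Q-\frac53s\bar Q^2\Big)ds. \tag{9}
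$$

Since $\bar Q\ge0$, the last integrand is at most $\frac35v_+^2/s$. Direct integration gives

$$
\int_0^\infty\frac{v_+^2}{s}\,ds
=\frac{t^2}2+\int_t^{\alpha t/(\alpha-1)}\frac{(\alpha t-(\alpha-1)s)^2}{s}\,ds
=t^2\Big(\alpha^2\ln\frac\alpha{\alpha-1}-\alpha\Big).
$$

As $\ln(17/7)<0.8874$, this is less than $0.865t^2$. The last integral in (9) is thus at most $0.52t^2$. Choose $t=3\mu/4$. The right side of (9) is then at most

$$
\Big(-1.7\cdot\frac{15}{16}+0.52\cdot\frac9{16}\Big)\mu^2=-1.30125\,\mu^2 .
$$

Integrating over $z$ yields

$$
\int\Big(\bar Q-\frac56\bar Q^2\Big)d\omega\le1.7\langle K,X\rangle-1.301\,q^\top Kq .
$$

Together with (6) and (7), this proves (5).

*Part 4: accuracy and running time.* We have $q^\top Kq\ge\sum_iq_i^2\ge1/n$. The last term of (5) therefore absorbs the error allowed in Step 1, and $\mathbb EF(\hat S)$ is at most the optimum of (3). Every batch $T$ gives the feasible point $(\mathbf 1_T,\mathbf 1_T\mathbf 1_T^\top)$, which proves the stated bound.

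The feasible region of (3) is convex and bounded. Within its affine hull, it contains a ball of inverse-polynomial radius around

$$
q=\frac kn\mathbf 1,\qquad X=qq^\top+\frac kn\Big(1-\frac kn\Big)I .
$$

So Step 1 takes polynomial time by the ellipsoid method. Step 2 is covered by Lemma 1, and the other steps are elementary. □

## Appendix E: Proof of Theorem 4

PROOF. Let $O$ be an optimal batch and $D=S\triangle O$. Put $\sigma_i=1$ on $O\setminus S$ and $\sigma_i=-1$ on $S\setminus O$. For $C\subseteq D$, define

$$
\mathcal E(C)=\sum_{i,j\in C}\sigma_i\sigma_jK_{ij}\ge0,\qquad
W=\sum_{i,j\in D}K_{ij},\qquad W_s=\sum_{i,j\in D}e^{-sr_{ij}^2}.
$$

Since $K$ is nonnegative and positive semidefinite with unit diagonal, $|D|\le W\le2(F(S)+F^*)$ and $F^*\ge k$. Set $m=\lceil48/\varepsilon\rceil$.

*Part 1: splitting $D$ into small pieces.* Take the Gaussian partition of the points $\sqrt\tau\,x_i$, $i\in D$. By Lemmas 1 and 2, two indices at original distance $r$ share a cell with probability

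$$
J_\tau(r)=\frac{\operatorname{erfc}(\sqrt\tau r)}{2-\operatorname{erfc}(\sqrt\tau r)},\qquad
1-3\sqrt\tau\,r\le J_\tau(r)\le e^{-\tau r^2}.
$$

Let $\Delta(\tau)=\mathbb E\sum_{\text{cells }C}\mathcal E(C)-\mathcal E(D)$. We claim that some $\tau$ satisfies

$$
\Delta(\tau)\le3W/m,\qquad W_\tau\le\Lambda W, \tag{10}
$$

where $\Lambda$ depends only on the parameters allowed for $p$.

In case (i), the Fourier representation

$$
W_s=(4\pi s)^{-d/2}\int e^{-\|\zeta\|^2/(4s)}\Big|\sum_{j\in D}e^{\mathrm i\zeta^\top x_j}\Big|^2d\zeta
$$

shows that $W_s\le s^{-d/2}W$ for $s\le1$. Only separated pairs contribute to $\Delta$, so

$$
\Delta(\tau)\le3\sqrt\tau\sum_{i,j\in D}r_{ij}e^{-r_{ij}^2}\le3\sqrt\tau\,W_{1/2}.
$$

Thus $\tau=2^{-d}m^{-2}$ and $\Lambda=\tau^{-d/2}$ satisfy (10).

In case (ii), split $\kappa$ into the parts coming from $s\le\tau$ and from $s>\tau$. Let $\beta_\tau(r)$ be the fraction of $\kappa(r)$ in the first part. That part is positive semidefinite, so its contribution to $-\mathcal E(D)$ can be dropped. The second part contributes only through separated pairs. Hence

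$$
\Delta(\tau)\le\sum_{i,j\in D}K_{ij}\,e_\tau(r_{ij}),\qquad
e_\tau=\beta_\tau J_\tau+(1-\beta_\tau)(1-J_\tau)\le1 .
$$

We have the two estimates

$$
e_\tau(r)\le\frac{\rho((0,\tau])}{\kappa(r)}+3\sqrt\tau\,r,\qquad
e_\tau(r)\le e^{-\tau r^2}+\frac{e^{-\tau r^2/2}}{\rho((0,\tau/2])}.
$$

The first tends to zero uniformly on bounded intervals as $\tau\to0$. The second tends to zero as $r\to\infty$ for fixed $\tau$. We can therefore choose, alternately, scales $\tau_1,\dots,\tau_m$ and radii $0=R_0<R_1<\dots<R_m$ such that $e_{\tau_l}\le1/m$ outside $(R_{l-1},R_l)$. These choices depend only on $\rho$ and $m$.

Then $\sum_le_{\tau_l}\le2$ everywhere, so $\Delta(\tau_l)\le2W/m$ for some $l$. Also, $\kappa(r)\ge\rho((0,\tau])e^{-\tau r^2}$. Thus (10) holds with $\Lambda=\max_l1/\rho((0,\tau_l])$.

In both cases, $\mathbb E\sum_C|C|^2\le W_\tau\le\Lambda W$. Break each cell larger than $b=\lceil m\Lambda\rceil$ into singletons. This raises $\sum_C\mathcal E(C)$ by at most the number of indices affected, whose expectation is at most $\Lambda W/b\le W/m$. So some partition of $D$ into pieces of size at most $b$ satisfies

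$$
\sum_C\mathcal E(C)\le\mathcal E(D)+4W/m. \tag{11}
$$

*Part 2: forming balanced groups.* Set $p=18b^6m^3$. If $|D|\le2p$, one exchange reaches $O$, so $F(S)\le F^*+\varepsilon/4$ and we are done. We may therefore assume $W>2p$.

The *imbalance* of a piece is $\sum_{i\in C}\sigma_i$. These integers lie in $[-b,b]$ and sum to zero. We arrange the pieces into groups of total imbalance zero, each with at most $2b$ pieces.

A piece of imbalance zero forms its own group. List the others by appending a positive piece when the running sum is at most zero, and a negative piece otherwise. The running sums lie in $\{1-b,\dots,b\}$. Either the list has at most $2b$ pieces, or two of the first $2b+1$ running sums agree. In both cases there is a nonempty zero-sum block of at most $2b$ pieces. Remove it and repeat.

Next, for each imbalance value independently, permute the pieces of that value uniformly among their positions. All groups remain balanced. If a piece's value is shared by more than $2bm$ pieces, it joins the group of any specified other piece with probability at most $1/m$. Pairs of pieces involving such a piece therefore add at most $W/m$ in expectation to the sum of $\mathcal E$ over groups.

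The remaining pieces contain at most $(2b+1)(2bm)b\le6b^3m$ indices. Pairs among them add at most $36b^6m^2=2p/m\le W/m$. By (11), some arrangement into groups $P$ satisfies

$$
\sum_P\mathcal E(P)\le\mathcal E(D)+6W/m. \tag{12}
$$

*Part 3: using local optimality.* For every $P\subseteq D$,

$$
F(S\triangle P)-F(S)=\sum_{i\in P}\sigma_i\Big(c_i+2\sum_{j\in S}K_{ij}\Big)+\mathcal E(P).
$$

There are at most $k$ groups, and each exchanges at most $b^2\le p$ examples. Sum the identity over the groups and compare it with the identity for $P=D$. Using (12), we get

$$
F(S)-F^*\le\frac{k\varepsilon}4+\frac{6W}m\le\frac\varepsilon4F^*+\frac\varepsilon4\big(F(S)+F^*\big).
$$

Hence $F(S)\le\dfrac{1+\varepsilon/2}{1-\varepsilon/4}\,F^*\le(1+\varepsilon)F^*$. □
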